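# Blind spots in estimating roughness from the integrated variance, and a random Fibonacci threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Schied estimate the roughness exponent of a volatility trajectory from certain coefficients of its antiderivative. We ask whether a trajectory can hide its roughness from these coefficients. If its Hölder and roughness exponents have a common value $R$, this is possible exactly when $R\le R_c$, where $2^{R_c}$ is the growth rate of $\mathbb E|F_n|$ for the random Fibonacci sequence $F_n=F_{n-1}\pm2F_{n-2}$. We prove that $0.630<R_c<0.638$. Above $R_c$, the cumulative form of the estimator is consistent for every such trajectory. At and below $R_c$, all coefficients can vanish. We also find the corresponding threshold for Besov spaces. Finally, we show that every choice of weights that removes linear trends has blind spots, and that overlapping the blocks or shifting the grid at random restores consistency for all $R$.

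**MSC2020 subject classifications:** 91G70, 60G17, 26A16, 42C40, 37H15

**Keywords:** Rough volatility, roughness exponent, Faber–Schauder coefficients, random Fibonacci sequence, pathwise consistency

## 1 Introduction

Let the price of an asset follow $dS_t=\sigma_tS_t\,dB_t$ for a Brownian motion $B$. Gatheral, Jaisson, and Rosenbaum [9] argued that the trajectories of $\sigma$ are far rougher than those of a diffusion. This is hard to test, because prices give access to the integrated variance $y(t)=\int_0^t\sigma_s^2\,ds$ rather than to $x=\sigma^2$.

Han and Schied [10] proposed a pathwise approach. From five values of $y$ in each dyadic interval they form a substitute $\vartheta_{n,k}$ for the Faber–Schauder coefficient $\theta_{n,k}$ of $x$. They then read off the roughness exponent from the size of these substitutes. Their estimator is strongly consistent in models driven by fractional Brownian motion, and convergence rates are given in [10, 13]. For an individual trajectory, the criterion in [10, Proposition 3.3] requires that
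$$\frac{\|(\vartheta_{n,k}-\theta_{n,k})_k\|_{\ell_2}}{\|(\theta_{n,k})_k\|_{\ell_2}}\longrightarrow\kappa\neq1. \tag{1.1}$$
This is an assumption on the approximation error itself, and the bounds on that error in [11] involve all finer generations of the unknown $\theta_{m,j}$. So it is natural to ask what remains without (1.1). *Can a rough trajectory be invisible to the coefficients $\vartheta_{n,k}$, and if so, for which exponents?*

Theorem 2.2 answers this question with a sharp threshold $R_c\approx0.63$. Above $R_c$, no condition like (1.1) is needed. At and below $R_c$, and hence throughout the rough volatility regime, no function of the array $(\vartheta_{n,k})$ identifies the roughness exponent of every trajectory. Theorem 2.5 determines the Besov spaces on which $\vartheta_{n,k}$ can replace $\theta_{n,k}$. Section 2.3 shows that different weights cannot remove the defect, whereas moving the blocks does. Throughout, $y$ is observed without error.

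For direct observations of $x$, pathwise consistency theorems are due to Han and Schied [12] and to Cont and Das [4]. We take from [12] the idea of treating binary digits as random variables. Cont [3] shows that the signs of Faber–Schauder coefficients affect power variations along shifted grids. Garrigós, Seeger, and Ullrich [8] describe Besov norms by Haar coefficients, with and without oversampling, and Terekhin [18] studies when the dilates and translates of a function on $[0,1]$ form a Riesz basis.

Random Fibonacci sequences were studied by Viswanath [19] and by Embree and Trefethen [5]. Their mean growth is computed in [14] for parameters that do not include ours. Our thresholds are logarithms of $p$-radii of a pair of matrices. Such radii are known to govern the regularity of refinable functions [15], and we use two standard tools from their theory, quasi-multiplicativity [6] and invariant norms [17].

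## 2 Main results

For $x\in C[0,1]$, let $y(t)=\int_0^tx(s)\,ds$ and
$$\langle x\rangle_n^{(r)}=\sum_{k=0}^{2^n-1}|x((k+1)2^{-n})-x(k2^{-n})|^r,\qquad r\ge1.$$
As in [12], $x$ has *roughness exponent* $R$ if $\langle x\rangle^{(r)}_n$ tends to $0$ for $r>1/R$ and to $\infty$ for $r<1/R$.

The Faber–Schauder functions are $e_{0,0}(t)=(\min\{t,1-t\})^+$ and $e_{n,k}(t)=2^{-n/2}e_{0,0}(2^nt-k)$. For $n\ge0$, $0\le k<2^n$, $t=k2^{-n}$, and $h=2^{-n-2}$, the true and the estimated coefficients are
$$
\begin{aligned}
\theta_{n,k}&=2^{n/2}\big(2x(t+2h)-x(t)-x(t+4h)\big),\\
\vartheta_{n,k}&=2^{3n/2+3}\big(y(t)-2y(t+h)+2y(t+3h)-y(t+4h)\big).
\end{aligned}\tag{2.1}
$$
With the convention $\log 0=-\infty$, the estimator of [10] and its cumulative form are
$$\widehat{\mathscr R}_n(y)=1-\frac1{2n}\log_2\sum_k\vartheta_{n,k}^2,\qquad \overline{\mathscr R}_n(y)=1-\frac1{2n}\log_2\sum_{m\le n}\sum_k\vartheta_{m,k}^2.$$
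We write $\widehat R^*_n(x)$ for the first expression with $\theta$ in place of $\vartheta$. We call $x$ *invisible* if $\vartheta_{n,k}=0$ for all $n$ and $k$.

For $R\in(0,1)$, let $\mathscr H_R$ consist of the functions that have roughness exponent $R$ and are Hölder continuous with every exponent below $R$. This class contains almost every path of fractional Brownian motion with Hurst parameter $R$ [12]. It also contains the signed Takagi–Landsberg functions [16], for which $\theta_{n,k}=\pm2^{n(1/2-R)}$.

### 2.1 A sharp threshold for pathwise consistency

Let $\xi_2,\xi_3,\dots$ be independent symmetric signs, and put
$$F_0=F_1=1,\qquad F_n=F_{n-1}+2\xi_nF_{n-2}.\tag{2.2}$$

**Proposition 2.1.** *For $q\in[1,\infty)$, the limit $\Lambda(q)=\lim_n\frac1n\log_2\|F_n\|_{L^q}$ exists, and*
$$1-\tfrac1q<\Lambda(q)\le\Lambda(1)+1-\tfrac1q.$$
*Moreover, $\Lambda(2)=\frac12\log_2\frac{1+\sqrt{17}}2=0.678\ldots$, and $R_c:=\Lambda(1)$ satisfies $0.630<R_c<0.638$.*

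We do not know a closed form for $R_c$. Our main result is the following.

**Theorem 2.2.** *Let $R\in(0,1)$.*

*(a) If $R>R_c$, then every $x\in\mathscr H_R$ satisfies*
$$\liminf_{n\uparrow\infty}\widehat{\mathscr R}_n(y)=\lim_{n\uparrow\infty}\overline{\mathscr R}_n(y)=R.\tag{2.3}$$

*(b) If $R\le R_c$, then $\mathscr H_R$ contains an invisible function $x$. It can be chosen Hölder continuous with exponent $R$ and such that $\widehat R_n^*(x)\to R$.*

The lower limit in (2.3) cannot be replaced by a limit, even for direct observations; see Example 3.1. Part (b) has the following consequence.

**Corollary 2.3.** *Let $x$ be as in Theorem 2.2(b), let $u$ be Hölder continuous with an exponent larger than $R$, and let $\eta\ne0$. Then $u+\eta x$ belongs to $\mathscr H_R$ and has the same coefficients $\vartheta_{n,k}$ as $u$.*

For instance, let $\log\sigma$ be an ordinary Ornstein–Uhlenbeck process, take $R=0.1$, and add a constant to $x$ so that $x\ge0$. For every $\eta>0$, the variance process $\sigma^2+\eta x$ has roughness exponent $0.1$. Yet its estimates $\widehat{\mathscr R}_n$ converge almost surely to $1/2$, by [10, Theorem 2.1]. The scale-invariant estimators of [10] are functions of the same coefficients, so they cannot tell the two models apart either.

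If the Hölder exponent may be smaller than the roughness exponent, then no value of $R$ is safe.

**Proposition 2.4.** *For every $R\in(0,1)$, there is an invisible Hölder continuous function with roughness exponent $R$.*

### 2.2 Recovering the trajectory

For $p\in(1,\infty]$ and $s>1/p$, define the norm of an array $a=(a_{n,k})$ by
$$\|a\|_{s,p}=\sup_n2^{n(s-1/2-1/p)}\|(a_{n,k})_k\|_{\ell_p}.$$
Let $\mathscr B_p^s$ be the space of all $x\in C[0,1]$ with $x(0)=x(1)=0$ and $\|\theta\|_{s,p}<\infty$. For $0<s<1$, Ciesielski's theorem [1] states that $\|\theta\|_{s,\infty}<\infty$ if and only if $x$ is Hölder continuous with exponent $s$. For $1/p<s<1$, finiteness of $\|\theta\|_{s,p}$ characterizes the Besov space $B^s_{p,\infty}$ [2].

**Theorem 2.5.** *Let $p\in(1,\infty]$ and $1/p+1/q=1$.*

*(a) If $s>\Lambda(q)$, then $x\mapsto\vartheta$ is a bijection from $\mathscr B_p^s$ onto the arrays with $\|\vartheta\|_{s,p}<\infty$. The norms $\|\theta\|_{s,p}$ and $\|\vartheta\|_{s,p}$ are equivalent on $\mathscr B_p^s$.*

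*(b) If $1/p<s\le\Lambda(q)$, then the invisible functions form an infinite-dimensional subspace of $\mathscr B^s_p$.*

In particular, Ciesielski's isomorphism holds for the estimated coefficients exactly when the Hölder exponent exceeds $R_c$.

### 2.3 Other weights, overlapping blocks, and shifted grids

One might try to remove the blind spots by using more observations in each dyadic interval. This cannot succeed as long as the weights remove linear trends from $x$.

**Theorem 2.6.** *Let $d\ge1$, and let $w_0,\dots,w_{2^d}\in\mathbb R$ satisfy $\sum_jw_j=\sum_jjw_j=\sum_jj^2w_j=0$. Then, for every sufficiently small $R>0$, there is $x\in\mathscr H_R$ such that*
$$\sum_{j=0}^{2^d}w_j\,y\big((k+j2^{-d})2^{-n}\big)=0\qquad\text{for all }n\ge0,\ 0\le k<2^n.$$

It does help to move the blocks. Let $\vartheta_n(t)$ be the second expression in (2.1) for an arbitrary $t\in[0,1-2^{-n}]$. For $s\in\mathbb R$, put
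$$Q_n(s)=\sum_{t\in(s+2^{-n}\mathbb Z)\cap[0,1-2^{-n}]}\vartheta_n(t)^2,\qquad Q_n^\circ(s)=\sum_{j=0}^3Q_n(s+j2^{-n-2}).$$
Thus $Q_n(0)=\sum_k\vartheta_{n,k}^2$, and $Q_n^\circ(0)$ uses the same observations in overlapping blocks.

**Theorem 2.7.** *Let $R\in(0,1)$ and $x\in\mathscr H_R$.*

*(a) We have $1-\frac1{2n}\log_2Q_n^\circ(s)\to R$, uniformly in $s$.*

*(b) For Lebesgue-almost every $s$, (2.3) holds when each $Q_m(0)$ in the two estimators is replaced by $Q_m(s)$.*

Part (a) is in the spirit of the oversampling results in [8], and averaging over translated dyadic grids goes back at least to [7]. Part (b) gives a consistency result on the original grid that needs no Gaussian, moment, or mixing assumption.

**Corollary 2.8.** *Let $(X_t)_{t\ge0}$ be a continuous process with stationary increments such that $(X_{t/2})_{0\le t\le1}\in\mathscr H_R$ almost surely. Then (2.3) holds almost surely for $y(t)=\int_0^tX_s\,ds$.*

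## 3 Pathwise analysis

### 3.1 The origin of the random Fibonacci sequence

We regard $[0,1)$ with Lebesgue measure as a probability space. Let $\mathbb E_n$ be the conditional expectation given the dyadic intervals of length $2^{-n}$, which we call generation $n$. Let $\varepsilon_{n+1}$ equal $-1$ on the left half and $+1$ on the right half of each of these intervals.

Given $x\in C[0,1]$, define step functions by their values on $[a,b)=[k2^{-n},(k+1)2^{-n})$:
$$\Delta_n=x(b)-x(a),\qquad\Theta_n=2^{-n/2}\theta_{n,k},\qquad V_n=2^{-n/2}\vartheta_{n,k},$$
$$Z_n=4\Big(2^n\int_a^bx(t)\,dt-\frac{x(a)+x(b)}2\Big).$$
Then $\langle x\rangle_n^{(r)}=2^n\|\Delta_n\|_r^r$ and $\sum_k\vartheta_{n,k}^2=4^n\|V_n\|_2^2$. If $\mu_1,\dots,\mu_4$ are the means of $x$ over the four quarters of $[a,b)$, then
$$V_n=2(-\mu_1+\mu_2+\mu_3-\mu_4).\tag{3.1}$$
The definitions give
$$\Delta_{n+1}=\tfrac12(\Delta_n-\varepsilon_{n+1}\Theta_n),\qquad\Theta_n=Z_n-\mathbb E_nZ_{n+1},\qquad Z_n=\sum_{m\ge n}\mathbb E_n\Theta_m,\tag{3.2}$$
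where the third identity follows from the second because $Z_n\to0$ uniformly.

Each $\mu_i$ is the average of the endpoint values of $x$ on its quarter, plus $Z_{n+2}/4$. Inserting this into (3.1) yields
$$V_n=\Theta_n-2\,\mathbb E_n[\varepsilon_{n+1}\varepsilon_{n+2}Z_{n+2}].\tag{3.3}$$
This is the error representation of [11] in different notation. We solve it for $Z$ instead of estimating its last term. With
$$U_n=\begin{pmatrix}Z_n\\ \mathbb E_n[\varepsilon_{n+1}Z_{n+1}]\end{pmatrix},\qquad M_\pm=\begin{pmatrix}1&\pm2\\ \pm1&0\end{pmatrix},\qquad\mathbf e=\begin{pmatrix}1\\0\end{pmatrix},$$
equations (3.2) and (3.3) give
$$U_n=V_n\mathbf e+\mathbb E_n[M_{\varepsilon_{n+1}}U_{n+1}].\tag{3.4}$$
Let $P_{n,j}=M_{\varepsilon_{n+1}}\cdots M_{\varepsilon_j}$, with $P_{n,n}$ the identity, and let $P_j=P_{0,j}$. Iterating (3.4), we get
$$U_n=\sum_{j=n}^{N-1}\mathbb E_n[V_jP_{n,j}\mathbf e]+\mathbb E_n[P_{n,N}U_N].\tag{3.5}$$

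The signs $\xi_n=\varepsilon_{n-1}\varepsilon_n$ are independent and symmetric. With this choice in (2.2), induction shows that
$$\mathbf e^\top P_n=(F_n,\,2\varepsilon_nF_{n-1}),\qquad n\ge1.\tag{3.6}$$
So if the last term in (3.5) tends to zero, then $Z_0=\sum_j\mathbb E[F_jV_j]$. Whether it does depends on the smoothness of $x$ compared with the growth of $F_N$.

**Example 3.1.** If every $\Theta_n$ is constant, then so is every $Z_n$, and $V_n=\Theta_n$; see also [11, Example 2.3]. This applies to the Takagi–Landsberg function $x^R$, for which $\Theta_n=2^{-Rn}$. If we delete its odd generations, the function stays in $\mathscr H_R$, but $\widehat{\mathscr R}_n=\widehat R^*_n=\infty$ for odd $n$.

Now let $\tau(k)$ be the number of ones in the binary expansion of $k$, and consider the function with Thue–Morse signs,
$$T=\sum_{n\ge0}\sum_{k=0}^{2^n-1}(-1)^{\tau(k)}e_{n,k}\in\mathscr H_{1/2}.$$
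Here $\Theta_n=(-1)^n2^{-n/2}\varepsilon_1\cdots\varepsilon_n$. Hence $Z_n=\Theta_n$ and $2\varepsilon_{n+1}\varepsilon_{n+2}Z_{n+2}=\Theta_n$. By (3.3), $T$ is invisible.

### 3.2 Stability and its failure

From now on, $p\in(1,\infty]$ and $q\in[1,\infty)$ are conjugate. Vectors carry the Euclidean norm and matrices the operator norm, both written $|\cdot|$. The letters $c$ and $C$ denote positive constants that do not depend on the generation.

**Lemma 3.2.** *The limit $\Lambda(q)$ exists. For all $n\ge0$,*
$$c\,2^{n\Lambda(q)}\le\|F_n\|_q\le\|\mathbf e^\top P_n\|_q\le\|P_n\|_q\le C\,2^{n\Lambda(q)}.$$

The upper bound yields a stability estimate.

**Proposition 3.3.** *For $x\in C[0,1]$ and $n<N$,*
$$\|\Theta_n\|_p\le C\sum_{j=n}^{N-1}2^{(j-n)\Lambda(q)}\|V_j\|_p+C\,2^{(N-n)\Lambda(q)}\|U_N\|_p.$$

The matching lower bound shows that stability fails at the critical exponent itself.

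**Proposition 3.4.** *The space $\mathscr B_p^{\Lambda(q)}$ contains a nonzero invisible function.*

We extend functions that vanish at $0$ and $1$ periodically. If such a function $\phi$ is invisible, then so is $\phi(2^n\cdot)$. In generations $m\ge n$ this follows by scaling, and for $m<n$ we have $\mu_1=\mu_3$ and $\mu_2=\mu_4$ in (3.1). The next lemma therefore produces invisible functions of prescribed roughness.

**Lemma 3.5.** *Let $0<\alpha\le R<1$. Let $\phi\ne0$ vanish at $0$ and $1$, be Hölder continuous with exponent $\alpha$, and satisfy $\|\Theta^\phi_m\|_{1/R}\le C2^{-Rm}$. Then there are signs $\zeta_n$ such that*
$$x(t)=\sum_{n\ge0}\frac{\zeta_n2^{-Rn}}{(n+1)^2}\,\phi(2^nt)$$
*is Hölder continuous with exponent $\alpha$ and has roughness exponent $R$. If $\alpha=R$, then the bound on $\Theta^\phi_m$ is automatic, and $\widehat R^*_n(x)\to R$.*

**Example 3.6.** Proposition 3.7 in the April 2026 version of [10] transfers consistency from $x$ to $g\circ x$ when $x$ has a Hölder exponent above $2R/5$. The drift condition in the December 2026 version corresponds to the bound $R/2$. Invisible functions show that $R/2$ cannot be lowered.

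Let $\phi(t)=\lfloor4t\rfloor T(8t)$ on $[0,1]$. By (3.1), $\phi$ is invisible, whereas $V_0^{\phi^2}=-8\int_0^1T^2\ne0$. For $\alpha<R/2$, the function
$$x=x^R+\sum_{j\ge1}2^{-\alpha j^2}\phi(2^{j^2}\cdot)$$
is Hölder continuous with exponent $\alpha$ and has $V_n=2^{-Rn}$. On an interval $[a,b)$ of generation $n=j^2$, we have $x(t)-x(a)=2^{-\alpha n}(\phi(2^nt)+o(1))$ uniformly. Taylor's formula gives
$$V_n^{\exp x}=e^{x(a)}\,2^{-2\alpha n}\big(\tfrac12V_0^{\phi^2}+o(1)\big).$$
Along $n=j^2$, the estimates for $e^x$ thus tend to $2\alpha<R$.

## 4 Proofs

### 4.1 Proof of Proposition 2.1 and of the results in Section 3.2

*Proof of Lemma 3.2.* We use the quasi-multiplicativity argument for irreducible matrices; compare [6]. By independence, $a_n=\|P_n\|_q$ is submultiplicative. Hence $\lambda=\lim_n\frac1n\log_2a_n$ exists, and $a_n\ge2^{n\lambda}$.

For a row vector $u=(u_1,u_2)\neq0$, we have $uM_\pm=(u_1\pm u_2,\pm2u_1)$, so $u,uM_+,uM_-$ span $\mathbb R^2$. By compactness,
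$$|uA|+|uM_+A|+|uM_-A|\ge c|u||A|$$
for all $u$ and all matrices $A$.

Put $b_n(u)=\|uP_n\|_q$. Conditioning on $\varepsilon_1$ and using $|M_\pm|\le3$ gives $b_n(uM_\pm)\le2b_{n+1}(u)\le6b_n(u)$. Taking $A=P_n$ above, we obtain $b_n(u)\ge c_1|u|a_n$ for some $c_1>0$. Conditioning on $\varepsilon_1,\dots,\varepsilon_m$ now yields
$$a_{m+n}\ge b_{m+n}(\mathbf e^\top)\ge c_1a_nb_m(\mathbf e^\top)\ge c_1^2a_ma_n.$$
So $c_1^2a_n$ is supermultiplicative, and $c_1^2a_n\le2^{n\lambda}$.

Finally, $(F_n)$ is a martingale, so $\|F_{n-1}\|_q\le\|F_n\|_q$. By (3.6), $\|F_n\|_q\le b_n(\mathbf e^\top)\le3\|F_n\|_q$. The lemma follows with $\Lambda(q)=\lambda$. ∎

*Proof of Proposition 2.1.* Since $|F_n|\le2^n$, we have $\|F_n\|_q\le\|F_n\|_1^{1/q}2^{n(1-1/q)}$. Together with $\|F_n\|_1\ge1$, this gives the upper bound on $\Lambda(q)$.

Next, $(1,1)M_+=2(1,1)$ and $M_-(2,-1)^\top=2(2,-1)^\top$. Hence $|M_+^jM_-^{n-j}|\ge2^n/\sqrt{10}$ for $0\le j\le n$, and so $\|P_n\|_q^q\ge c(n+1)2^{n(q-1)}$. By Lemma 3.2, this forces $\Lambda(q)>1-1/q$. The value of $\Lambda(2)$ follows from $\mathbb EF_n^2=\mathbb EF_{n-1}^2+4\mathbb EF_{n-2}^2$.

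To bound $\rho=2^{R_c}$, we use an invariant seminorm, an idea from [17]. Let $F^{a,b}$ solve the recursion in (2.2) with $F_1=a$ and $F_0=b$. By Lemma 3.2, the sequence $\rho^{-n}\mathbb E|F_n^{a,b}|$ is bounded. Let $\nu(a,b)$ be its value under a fixed Banach limit. Then $\nu$ is a seminorm with $\nu(1,1)>0$ and $\nu(a,b)=\nu(|a|,|b|)$. Conditioning on $\xi_2$ gives
$$2\rho\,\nu(a,b)=\nu(a+2b,a)+\nu(a-2b,a).\tag{4.1}$$
In particular $\nu(1,1)=\rho\,\nu(1,0)$, and we may normalize so that $\nu(1,0)=1$. Applying (4.1) at $(1,0)$, $(0,1)$, $(1,1)$, and $(2,1)$ gives
$$\nu(1,1)=\rho,\quad\nu(0,1)=\frac2\rho,\quad\nu(3,1)=\rho(2\rho-1),\quad\nu(2,1)=\frac2{\rho(\rho-1)}.$$
Applying it at $(3,1)$ and $(1,3)$ gives
$$2\rho\,\nu(3,1)=\nu(5,3)+\frac{\nu(7,1)+\nu(5,1)}{2\rho}.$$
By the triangle inequality and symmetry,
$$4\nu(2,1)-\nu(3,1)\le\nu(5,3)\le2\nu(2,1)+\nu(1,1),$$
$$12\le\nu(7,1)+\nu(5,1)\le2\nu(3,1)+6.$$
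Combining these relations, we obtain
$$4\rho^3-\rho\ge\frac8{\rho(\rho-1)}+\frac6\rho,\qquad4\rho^3-2\rho^2-3\rho+1\le\frac4{\rho(\rho-1)}+\frac3\rho.$$
On $(1,\infty)$, the left-hand sides increase and the right-hand sides decrease. The first inequality fails at $1.548$, where its sides are $13.289\ldots$ and $13.306\ldots$. The second fails at $1.556$, where its sides are $6.558\ldots$ and $6.551\ldots$. Hence $1.548<\rho<1.556$, which gives the bounds on $R_c$. ∎

The matrix $P_{n,j}$ is independent of $\varepsilon_1,\dots,\varepsilon_n$. So Lemma 3.2 and the conditional Hölder inequality imply, for every random vector $W$,
$$\|\mathbb E_n[P_{n,j}W]\|_p\le C\,2^{(j-n)\Lambda(q)}\|W\|_p.\tag{4.2}$$

*Proof of Proposition 3.3.* By (3.2), $\|\Theta_n\|_p\le\|U_n\|_p+\|U_{n+1}\|_p$. Now apply (4.2) to (3.5). ∎

The next lemma turns solutions of (3.4) into functions. A sequence is *adapted* if its $n$th term is constant on the intervals of generation $n$.

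**Lemma 4.1.** *Let $(U_n)$ and $(V_n)$ be adapted sequences that satisfy (3.4), with $\|U_n\|_p\le C2^{-sn}$ for some $s>1/p$. Then they are the sequences associated with some $x\in\mathscr B_p^s$.*

*Proof.* Let $Z_n$ be the first component of $U_n$, and put $\Theta_n=Z_n-\mathbb E_nZ_{n+1}$. Then $\|\Theta_n\|_p\le C2^{-sn}$, so $\|\Theta_n\|_\infty\le2^{n/p}\|\Theta_n\|_p$ is summable. The corresponding Faber–Schauder series therefore converges uniformly to some $x\in\mathscr B^s_p$.

By (3.2), $Z_n^x-Z_n$ is a martingale. It tends to zero in $L^1$, so it vanishes. The second row of (3.4) now gives $U_n^x=U_n$, and the first gives $V_n^x=V_n$. ∎

*Proof of Proposition 3.4.* Fix $N$, and let $G=P_N^\top\mathbf e$, which never vanishes. Put $W=|G|^{q-2}G/\|G\|_q^q$. Then $\mathbb E[G^\top W]=1$, and Lemma 3.2 gives
$$\|W\|_p=\|G\|_q^{-1}\le C2^{-N\Lambda(q)}.$$
For $n\le N$, define $U_n^N=\mathbb E_n[P_{n,N}W]$. These vectors satisfy (3.4) with $V_n=0$ for $n<N$, and $\mathbf e^\top U_0^N=1$. By (4.2), $\|U_n^N\|_p\le C2^{-n\Lambda(q)}$ with $C$ independent of $N$.

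For each $n$, the $U^N_n$ lie in a fixed finite-dimensional space. Along a diagonal subsequence, they therefore converge for every $n$ as $N\uparrow\infty$. Since $\Lambda(q)>1/p$, Lemma 4.1 applies to the limit. The resulting function is invisible, and it is nonzero because $Z_0=1$. ∎

*Proof of Lemma 3.5.* The $\alpha$-Hölder seminorm of the $n$th summand is at most $C(n+1)^{-2}$, so $x$ is Hölder continuous with exponent $\alpha$.

The step function $\Theta_m$ of $\phi(2^n\cdot)$ vanishes for $m<n$ and has the law of $\Theta^\phi_{m-n}$ for $m\ge n$. Summing over $n$ gives $\|\Theta_m^x\|_{1/R}\le C2^{-Rm}$. By (3.2), the same bound holds for $\Delta_m^x$. Thus $\langle x\rangle_m^{(1/R)}$ is bounded, and continuity gives $\langle x\rangle_m^{(r)}\to0$ for $r>1/R$.

Let $\ell$ be the first index with $\Theta_\ell^\phi\ne0$. Then $\Theta^x_{n+\ell}$ involves only $\zeta_0,\dots,\zeta_n$. Since $\max_\pm\|f\pm g\|_1\ge\|g\|_1$, we can choose the signs successively so that
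$$\|\Theta^x_{n+\ell}\|_1\ge(n+1)^{-2}2^{-Rn}\|\Theta^\phi_\ell\|_1.$$
As $\|\Theta_m\|_1\le2\|\Delta_{m+1}\|_1$, it follows that $\langle x\rangle_m^{(r)}\ge2^m\|\Delta_m\|_1^r\to\infty$ for $1\le r<1/R$. If $\alpha=R$, we also get $\|\Theta_m^x\|_2=2^{-Rm+o(m)}$, which means $\widehat R_m^*(x)\to R$. ∎

### 4.2 Proof of the remaining results in Sections 2.1 and 2.2

*Proof of Theorem 2.5.* Note that $\|\theta\|_{s,p}=\sup_n2^{sn}\|\Theta_n\|_p$, and likewise for $\vartheta$.

(a) By (3.2) and (3.3), both $\|U_n\|_p$ and $\|V_n\|_p$ are at most $C2^{-sn}\|\theta\|_{s,p}$. Letting $N\uparrow\infty$ in Proposition 3.3 gives the reverse bound $\|\theta\|_{s,p}\le C\|\vartheta\|_{s,p}$.

For surjectivity, take an adapted sequence with $\|V_n\|_p\le C2^{-sn}$. By (4.2), the series $U_n=\sum_{j\ge n}\mathbb E_n[V_jP_{n,j}\mathbf e]$ converges, and $\|U_n\|_p\le C2^{-sn}$. It solves (3.4), so Lemma 4.1 applies.

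(b) Take $\phi$ from Proposition 3.4. The functions $\phi(2^n\cdot)$ are invisible and belong to $\mathscr B_p^s$. They are linearly independent because their first nonzero generations differ. ∎

We say that a nonnegative sequence $(a_n)$ *has order* $R\in(0,1)$ if the following two conditions hold.

1. We have $a_n\le2^{-Rn+o(n)}$.
2. Whenever $0<\gamma<\beta\le1$ and $\delta>0$, there is, for every large $n$, an integer $m\in[\gamma n,\beta n]$ with $a_m\ge2^{-(R+\delta)m}$.

Taking $\gamma$ close to $1$ and $\delta$ small, we see that such a sequence satisfies
$$\liminf_{n\uparrow\infty}\Big(-\frac1n\log_2a_n\Big)=R,\qquad\sum_{m\le n}4^ma_m^2=4^{(1-R)n+o(n)}.$$
Hence (2.3) holds as soon as $\|V_n\|_2$ has order $R$.

**Lemma 4.2.** *If $x\in\mathscr H_R$, then $\|\Theta_n\|_2$ has order $R$.*

*Proof.* By Hölder continuity, the supremum norms of $\Delta_n$, $\Theta_n$, $V_n$, and $U_n$ are at most $2^{-Rn+o(n)}$. For $1<r<1/R$ and large $n$,
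$$2^{-n}\le\|\Delta_n\|_r^r\le\|\Delta_n\|_1\|\Delta_n\|_\infty^{r-1}.$$
Letting $r\uparrow1/R$ shows that $\|\Delta_n\|_2=2^{-Rn+o(n)}$.

For $l=\lceil\gamma n\rceil$ and $N=\lfloor\beta n\rfloor$, the first identity in (3.2) gives
$$\sum_{m=l}^{N-1}4^m\|\Theta_m\|_2^2=4^N\|\Delta_N\|_2^2-4^l\|\Delta_l\|_2^2=4^{(1-R)N+o(n)}.$$
If condition 2 failed for some $\delta<1-R$, the left-hand side would be at most $C4^{(1-R-\delta)N}$ for infinitely many $n$. This is a contradiction. ∎

*Proof of Theorem 2.2.* (a) By Proposition 2.1, we can choose $p\in[2,\infty)$ so large that $\Lambda(q)<R$. Suppose that $\|V_n\|_2$ does not have order $R$. Then there are $\gamma,\beta,\delta$ and infinitely many $n$ such that $\|V_j\|_2<2^{-(R+\delta)j}$ for all $j\in[\gamma n,\beta n]$. For these $j$ and large $n$,
$$\|V_j\|_p\le\|V_j\|_2^{2/p}\|V_j\|_\infty^{1-2/p}\le2^{-(R+\delta/p)j}.$$
Apply Proposition 3.3 with $N=\lfloor\beta n\rfloor$. For all $m\in[\gamma n,\frac{\gamma+\beta}2n]$, it gives
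$$\|\Theta_m\|_2\le\|\Theta_m\|_p\le C2^{-(R+\delta/p)m}+2^{-Rm-(R-\Lambda(q))(N-m)+o(n)}.$$
Since $N-m\ge cn$, this contradicts Lemma 4.2.

(b) Proposition 3.4 with $p=\infty$ gives a nonzero invisible $\phi$ that is Hölder continuous with exponent $R_c\ge R$. Apply Lemma 3.5 with $\alpha=R$. The resulting function is a uniform limit of invisible functions, so it is invisible. ∎

*Proof of Corollary 2.3.* The coefficients are linear in the trajectory, so those of $u+\eta x$ and $u$ agree. There is $r_0<1/R$ such that $\langle u\rangle_n^{(r)}\to0$ for all $r>r_0$. For such $r\neq1/R$, Minkowski's inequality shows that $\langle u+\eta x\rangle_n^{(r)}$ has the same limit as $\langle x\rangle_n^{(r)}$. Divergence for smaller $r$ follows because the increments are eventually less than $1$. ∎

*Proof of Proposition 2.4.* Take $p=1/R$ and $\phi$ from Proposition 3.4. Since $\Lambda(q)>R$, we have $\|\Theta^\phi_m\|_{1/R}\le C2^{-Rm}$. Moreover, $\|\Theta_m^\phi\|_\infty\le C2^{-(\Lambda(q)-R)m}$. By Ciesielski's theorem, Lemma 3.5 applies with $\alpha=\min\{R,\Lambda(q)-R\}$. ∎

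### 4.3 Proof of Theorem 2.6

We first construct a suitable function with jumps and then remove the jumps.

Let $\psi(t)=\sum_{j>2^dt}w_j$ on $[0,1)$. This function is constant on the intervals of generation $d$ and is orthogonal to all affine functions. For a dyadic interval $J=[a,a+|J|)$ and a function $f$ on $[0,1)$, put $f^J(t)=f(a+|J|t)$. Let $f_J$ be the function that vanishes outside $J$ and satisfies $(f_J)^J=f$.

Call $f$ *$\psi$-invisible* if $\int f^J\psi=0$ for all $J$. This is the property required of $x$ in the theorem. Call $f$ *balanced* if, in addition, its integral over each interval of generation $d$ vanishes. If $f$ is balanced, then so is every $f_J$. Indeed, for a dyadic interval $I\supset J$, the function $\psi_I$ is constant on each of the $2^d$ equal parts of $J$, and $f_J$ integrates to zero over each part.

It suffices to find a balanced, Hölder continuous $\phi\ne0$ with $\phi(0)=\phi(1)=0$. Then every $\phi(2^n\cdot)$ is balanced, and Lemma 3.5 applies with $\alpha=R$ for all small $R$.

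Suppose first that $\int e_{0,0}\psi=0$. The continuous functions that are affine on the intervals of generation $N$ form a space of dimension $2^N+1$. For such functions, only the $2^{N-1}-1$ intervals of generation at most $N-2$ impose a condition for $\psi$-invisibility. There are $2^d+2$ further conditions on $\phi$, so a solution exists for large $N$. From now on, we assume that $\int e_{0,0}\psi\neq0$.

*Step 1: a balanced function that is nonzero at an endpoint.* Let $K$ be the space of $\psi$-invisible functions that are affine on the intervals of some generation, with jumps allowed. Put $\ell_0(f)=f(0)$ and $\ell_1(f)=f(1-)$. We claim that at least one of these two functionals cannot be written on $K$ as $\int fg$ with a dyadic step function $g$.

Suppose otherwise. Choose representing functions $g_i$ that are constant on the intervals of generation $d_i$, with $d_i$ minimal. Since $K$ contains the affine functions, $d_i\ge1$. Choose $(a_0,a_1)\ne(0,0)$ such that $g=a_0g_0+a_1g_1$ is orthogonal to $e_{0,0}$. Among the indices with $a_i\ne0$, fix one for which $d_i$ is largest.

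Let $J_0$ and $J_1$ be the left and right halves of $[0,1)$. For $f\in K$, there is a number $b$ such that $\tilde f=f_{J_i}+be_{0,0}$ is orthogonal to $\psi$. Then $\tilde f\in K$, because $e_{0,0}$ is affine on both halves. Hence
$$a_i\ell_i(f)=a_0\ell_0(\tilde f)+a_1\ell_1(\tilde f)=\int\tilde fg=\frac12\int fg^{J_i}.$$
But $g^{J_i}$ is constant on the intervals of generation $d_i-1$. This contradicts minimality and proves the claim.

After a reflection, we may assume that the claim holds for $\ell_0$. Then $\ell_0$ is not a linear combination on $K$ of the integrals over the intervals of generation $d$. So there is a balanced $h\in K$ with $h(0)=1$.

*Step 2: making the jumps small.* Let $h$ be affine on the intervals of generation $N$, and put
$$u=\frac1M\sum_{i=1}^Mh_{[0,\,2^{-(N+1)i})}.$$
Then $u$ is balanced, $u(0)=1$, and $u(1-)=0$. The jumps of the $i$th summand lie in $[2^{-(N+1)i-N},2^{-(N+1)i}]$, and these intervals are disjoint. For large $M$, all jumps of $u$ therefore have size at most $1/2$. Choose $L\ge2$ such that $u$ is affine on the intervals of generation $L$.

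*Step 3: removing the jumps.* Put $f_1=u$ and
$$f_{k+1}=f_k-\sum_{t\in2^{-Lk}\mathbb Z\cap(0,1)}\big(f_k(t)-f_k(t-)\big)\,u_{[t,\,t+2^{-Lk})}.$$
Each step cancels all existing jumps and creates new ones that are at most half as large. By induction, $f_k$ is balanced and affine on the intervals of generation $Lk$, with $f_k(0)=1$ and $f_k(1-)=0$. Its jumps have size at most $2^{-k}$, and its slopes are bounded by $C2^{(L-1)k}$.

Thus $f_k$ converges uniformly to a balanced function $f$, and $\|f-f_k\|_\infty\le C2^{-k}$. For $|t-s|\le2^{-Lk}$, these bounds give $|f(t)-f(s)|\le C2^{-k}$. So $f$ is Hölder continuous with exponent $1/L$.

The function $\phi=f-f_{[0,1/2)}$ is balanced and Hölder continuous, and it vanishes at both endpoints. If $\phi$ were zero, then $f(2^{-n})=0$ for all $n\ge1$, contrary to $f(0)=1$. ∎

### 4.4 Proof of Theorem 2.7 and Corollary 2.8

*Proof of Theorem 2.7.* (a) Hölder continuity gives $Q_n^\circ(s)\le4^{(1-R)n+o(n)}$, uniformly in $s$.

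For the lower bound, let $h=2^{-n-2}$ and $\bar x(t)=\frac1{2h}\int_t^{t+2h}x$. Write $D_hf(t)=f(t)-2f(t+h)+f(t+2h)$. For $m\le n$ and $L=2^{n+1-m}$, we have
$$\vartheta_n(t)=-2^{n/2+2}D_h\bar x(t),\qquad D_{Lh}\bar x(t)=\sum_{i,j=0}^{L-1}D_h\bar x\big(t+(i+j)h\big).$$

For $k\le2^m-2$, let $t_k$ be the first point of $s+h\mathbb Z$ with $t_k\ge k2^{-m}$. The points $t_k+ih$ with $0\le i\le2L-2$ are distinct and lie in $[0,1-2^{-n}]$. For $\alpha<R$, the number $2^{-m/2}\theta_{m,k}$ differs from $-D_{Lh}\bar x(t_k)$ by at most $C2^{-\alpha n}$. By the Cauchy–Schwarz inequality,
$$2^{-m}\theta_{m,k}^2\le C4^{-\alpha n}+CL^32^{-n}\sum_{i=0}^{2L-2}\vartheta_n(t_k+ih)^2.$$
We average over $k$ and bound the term $k=2^m-1$ by Hölder continuity. This gives
$$\|\Theta_m\|_2^2\le C\big(4^{-\alpha n}+4^{-(\alpha+1/2)m}+L^44^{-n}Q_n^\circ(s)\big).\tag{4.3}$$

Suppose that $Q_n^\circ(s_n)\le4^{(1-R-\delta)n}$ for some $\delta\in(0,1)$, some points $s_n$, and infinitely many $n$. Put $\eta=\delta/8$, and choose $\alpha<R$ with $\alpha>(1-\eta)R$. For $m\in[(1-2\eta)n,(1-\eta)n]$, we have $L^4\le16\cdot2^{\delta n}$. Each term on the right of (4.3) is then at most $C4^{-(R+\delta')m}$ for a fixed $\delta'>0$. This contradicts Lemma 4.2.

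(b) Fix $\delta>0$, and let $A_m=\{s:Q_m(s)<4^{(1-R-\delta)m}\}$. This set has period $2^{-m}$. By (a), for large $m$ and every $s$, at most three of the four points $s+j2^{-m-2}$, $0\le j\le3$, belong to $A_m$.

Let $\lambda$ be Lebesgue measure on $\mathbb R/\mathbb Z$. Integrating over any measurable set $E$ of period $2^{-m-2}$ gives $\lambda(A_m\cap E)\le\frac34\lambda(E)$. Hence
$$\lambda\big(A_m\cap A_{m+2}\cap\dots\cap A_{m+2(r-1)}\big)\le(3/4)^r.$$
For $0<\gamma<\beta\le1$, the measure of $\bigcap_{\gamma n\le m\le\beta n}A_m$ is therefore summable in $n$. We apply the Borel–Cantelli lemma for all rational $\gamma,\beta,\delta$. It shows that $2^{-n}\sqrt{Q_n(s)}$ has order $R$ for almost every $s$. ∎

*Proof of Corollary 2.8.* Apply the preceding proof to $t\mapsto X_{t/2}$. By Fubini's theorem, there is a deterministic $s\in[-1,0]$ for which the resulting sequence $2^{-n}\sqrt{Q_n(s)}$ has order $R$ almost surely.

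In the original time scale, $Q_n(s)$ is formed from the blocks of length $2^{-n-1}$ in $[0,1/2]$ with endpoints in $s/2+2^{-n-1}\mathbb Z$. Translation by $-s/2$ maps these blocks to dyadic intervals in $[0,1]$. It preserves the joint law of all coefficients, because they depend only on the increments of $X$.

Thus the sequence $\|V_n\|_2$ of $X$ almost surely satisfies condition 2, even when only these intervals are counted. Condition 1 holds because $X$ is almost surely Hölder continuous with every exponent below $R$ on both halves of $[0,1]$. ∎
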